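\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Snp}{\mathbb{S}^n_+}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\title{An Elementary Proof of Facial Reduction in One Step\\ for Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

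\begin{document}
\maketitle

\begin{abstract}
A spectrahedron is the set of positive semidefinite solutions of a system of linear equations. If none of these solutions is positive definite, then strict feasibility can be restored by facial reduction, and one point of the relative interior is all that this requires. Sremac, Woerdeman and Wolkowicz proved that, for a bounded spectrahedron, such a point is the limit of a smooth path of determinant maximizers. The existing proofs that the limit exists appeal to the curve selection lemma or to the theory of semialgebraic functions. We give a complete proof using linear algebra and calculus. The formula for the difference of two inverse matrices shows that the path is unique and smooth. Together with Cramer's rule, the same formula bounds the number of times that a coordinate can cross a level. Hence the path has finite length near its end, and it converges.
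\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $\Sn$ be the space of real symmetric matrices of order $n$, and let $\Snp$ be its positive semidefinite cone. A linear map $\A:\Sn\to\R^m$ and a vector $b\in\R^m$ determine the \emph{spectrahedron}
\[
\F:=\{X\in\Snp : \A(X)=b\}.
\]
When $\F$ has no positive definite element, strong duality may fail for a semidefinite program over $\F$. The \emph{facial reduction} of Borwein and Wolkowicz \cite{BW} repairs this by replacing $\Snp$ with its smallest face containing $\F$. That face consists of the positive semidefinite matrices whose range lies in $\range(\bar X)$, where $\bar X$ is any point of the relative interior, $\relint(\F)$.

Sremac, Woerdeman and Wolkowicz \cite{SWW} obtain such a point, for non-empty bounded $\F$, as follows. They replace $b$ by $b+\alpha\A(I)$ with $\alpha>0$, and take the matrix $X(\alpha)$ of largest determinant in the perturbed spectrahedron. Their main result \cite[Theorems 3.4, 3.10 and 3.12]{SWW} says that $X(\alpha)$ and its scaled dual variables form a smooth path, that this path converges as $\alpha\searrow0$, and that the primal limit lies in $\relint(\F)$. See also their sequel \cite[Section 4.1]{SWW2}.

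The result has an easy part and a hard part. The easy part is to locate the cluster points. This is done in \cite{SWW} by eigenvalue estimates, but a short orthogonality argument is available from the study of the central path; see de Klerk, Roos and Terlaky \cite{KRT} and Goldfarb and Scheinberg \cite{GS}. We use that argument here.

The hard part is to show that there is only one cluster point, since a bounded analytic function can oscillate like $\sin(1/\alpha)$. In \cite{SWW} this is deduced from Milnor's curve selection lemma \cite{Milnor}, following Halick\'a, de Klerk and Roos \cite{HKR}. Central paths of convex problems with analytic data are treated by Gra\~na Drummond and Peterzil \cite{GP}. The quickest argument we know is the one noted for the central path by Basu and Mohammad-Nezhad \cite{BM}: the path is bounded and semialgebraic, so it extends continuously to $0$ by \cite[Proposition 3.18]{BPR}. The recent analysis of weighted paths in \cite{MST} is semialgebraic as well. Such arguments are brief because they pass the whole difficulty to a general theorem, which in turn rests on the Tarski--Seidenberg theorem or on the structure of real algebraic sets. This suggests the following problem.

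\begin{problem}
\label{prob:main}
Prove that the path converges directly from its optimality conditions, with no appeal to real algebraic geometry.
\end{problem}

Our contribution is a short solution. We subtract the optimality conditions at two parameter values and solve the resulting \emph{linear} system by Cramer's rule. This attaches to each crossing of a given level, by a given coordinate, a polynomial of degree at most $m$ that vanishes at all the other crossings but not at that one. Such polynomials are linearly independent, so the number of crossings is bounded. This count, Lemma~\ref{lem:cross}, takes the place of all the algebraic geometry.

The devices behind the count are classical. A determinant of divided differences that separates the roots of a system is the idea of the multivariate B\'ezoutian, e.g., \cite{EM}. Bounding the size of a set by attaching independent polynomials to its points is the method of Koornwinder \cite{Koo}. Bounding a length by counting crossings is the idea of Banach's indicatrix and Crofton's formula, and is applied to the curvature of central paths in \cite{DMS}. We have not seen these devices combined into a convergence proof of the kind given here.

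Section~\ref{sec:prelim} fixes notation. The main result, Theorem~\ref{thm:main}, is proved in full in Sections~\ref{sec:opt} and~\ref{sec:conv}. Section~\ref{sec:center} is a supplement, in which we recover the known facts about the dual limit and the analytic center.

\section{Notation and Background}
\label{sec:prelim}

The space $\Sn$ has dimension $t(n):=n(n+1)/2$, inner product $\langle X,Y\rangle:=\trace(XY)$ and Frobenius norm $\|\cdot\|_F$. We write $X\succeq Y$, respectively $X\succ Y$, if $X-Y$ is positive semidefinite, respectively positive definite. Let $S_1,\dots,S_m\in\Sn$ be the matrices with $\A(X)_i=\langle S_i,X\rangle$. The adjoint of $\A$ is then $\A^*(y)=\sum_i y_iS_i$, and it is injective when $\A$ is surjective. The adjugate of a square matrix $M$ is $\adj(M)$, so that $\adj(M)M=\det(M)I$.

We need two standard observations. First,
\begin{equation}
\label{eq:dominate}
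X\succ0,\ Y\succeq0\quad\Longrightarrow\quad Y\preceq\langle X^{-1},Y\rangle\,X,
\end{equation}
because no eigenvalue of $X^{-1/2}YX^{-1/2}\succeq0$ exceeds its trace. Second, a point $\bar X$ of a convex set $C$ lies in $\relint(C)$ exactly when every segment in $C$ ending at $\bar X$ can be prolonged beyond $\bar X$ within $C$ \cite[Theorem 6.4]{Rock}. For a point $\bar X$ of a spectrahedron $C$ this gives
\begin{equation}
\label{eq:relint}
\text{each $Y\in C$ satisfies $Y\preceq k\bar X$ for some $k>0$}\quad\Longrightarrow\quad \bar X\in\relint(C),
\end{equation}
because $\bar X+(\bar X-Y)/k$ is then positive semidefinite and satisfies the linear equations of $C$.

\section{The Parametric Path}
\label{sec:path}

\begin{assump}
\label{assump:main}
The map $\A$ is surjective, and $\F$ is non-empty and bounded.
\end{assump}

This assumption is in force from now on. In \cite{SWW} it is also assumed that $\F$ lies in a proper face of $\Snp$, which we do not need for the main result. For $\alpha>0$ put
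\[
b(\alpha):=b+\alpha\A(I),\qquad \F(\alpha):=\{X\in\Snp:\A(X)=b(\alpha)\}.
\]
The objects of study are the problem
\begin{equation}
\label{eq:Palpha}
\max\{\log\det(X):X\in\F(\alpha)\}
\end{equation}
and its scaled optimality conditions
\begin{equation}
\label{eq:system}
\A^*(y)=Z,\qquad \A(X)=b(\alpha),\qquad ZX=\alpha I,\qquad X\succ0,\quad Z\succ0.
\end{equation}

\subsection{Optimality Conditions and Smoothness}
\label{sec:opt}

On the open set $\UU:=\{u\in\R^m:\A^*(u)\succ0\}$ define the real analytic map
\[
G(u):=\A\bigl(\A^*(u)^{-1}\bigr).
\]
The substitution $y=\alpha u$ turns \eqref{eq:system} into the equivalent system
\begin{equation}
\label{eq:reduced}
u\in\UU,\qquad G(u)=b(\alpha),\qquad (X,y,Z)=\bigl(\A^*(u)^{-1},\,\alpha u,\,\alpha\A^*(u)\bigr).
\end{equation}
Differences of values of $G$ are described by the $m\times m$ matrix
\[
M(X,Y):=\bigl[\trace(S_iXS_jY)\bigr]_{i,j=1}^m,
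\]
which is familiar from the interior point method of \cite{HRVW}.

\begin{lemma}[difference formula]
\label{lem:diff}
Let $u,v\in\UU$, and put $X=\A^*(u)^{-1}$ and $Y=\A^*(v)^{-1}$. Then $M(X,Y)$ is nonsingular, and
\begin{equation}
\label{eq:diff}
X-Y=-X\A^*(u-v)Y,\qquad G(u)-G(v)=-M(X,Y)(u-v).
\end{equation}
\end{lemma}

\begin{proof}
The first identity is $X-Y=X(Y^{-1}-X^{-1})Y$, and applying $\A$ to it gives the second. If $h\ne0$, then $S:=\A^*(h)\neq0$, and so
\[
h^TM(X,Y)h=\trace(SXSY)=\|X^{1/2}SY^{1/2}\|_F^2>0. \qedhere
\]
\end{proof}

\begin{theorem}[existence, uniqueness and smoothness]
\label{thm:opt}
For each $\alpha>0$ the system \eqref{eq:system} has exactly one solution $(X(\alpha),y(\alpha),Z(\alpha))$, and $X(\alpha)$ is the only maximizer of \eqref{eq:Palpha}. The solution is a real analytic function of $\alpha\in(0,\infty)$.
\end{theorem}

\begin{proof}
The closed set $\F(\alpha)$ is bounded. Otherwise, normalizing an unbounded sequence in it and passing to a cluster point would give $0\ne D\succeq0$ with $\A(D)=0$, and $\F$ would contain a ray in the direction $D$. Also, $\F(\alpha)$ contains $Y+\alpha I\succ0$ for $Y\in\F$. Thus the determinant attains its maximum over $\F(\alpha)$, and every maximizer $X$ is positive definite. At such an $X$, the gradient $X^{-1}$ of $\log\det$ is orthogonal to $\nul(\A)$. Hence $X^{-1}=\A^*(u)$ for some $u\in\UU$, and $G(u)=b(\alpha)$.

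By Lemma~\ref{lem:diff}, $G$ is injective. So $u=u(\alpha):=G^{-1}(b(\alpha))$, and both the maximizer and the solution of \eqref{eq:reduced} are unique. Letting $v\to u$ in \eqref{eq:diff} shows that $G'(u)=-M(X,X)$, which is nonsingular. By the inverse function theorem $u(\alpha)$ is real analytic, and by \eqref{eq:reduced} so is the solution.
\end{proof}

As in \cite{SWW}, the curve $\alpha\mapsto(X(\alpha),y(\alpha),Z(\alpha))$ is called the \emph{parametric path}. We keep the notation $u(\alpha)=y(\alpha)/\alpha$.

\subsection{Convergence to the Relative Interior}
\label{sec:conv}

We begin with the orthogonality argument of \cite{KRT,GS}, which for this path is a single identity.

\begin{lemma}
\label{lem:bound}
For all $Y\in\F$ and $\alpha>0$,
\begin{equation}
\label{eq:trace}
\langle X(\alpha)^{-1},Y\rangle+\trace(Z(\alpha))=n.
\end{equation}
Consequently $Y\preceq nX(\alpha)$, and the parametric path is bounded on $(0,1]$.
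\end{lemma}

\begin{proof}
We have $Y+\alpha I-X(\alpha)\in\nul(\A)$ and $X(\alpha)^{-1}\in\range(\A^*)$. These two matrices are therefore orthogonal, which is \eqref{eq:trace}. Both terms on the left of \eqref{eq:trace} are nonnegative, so both are at most $n$. The bound on the first term gives $Y\preceq nX(\alpha)$, by \eqref{eq:dominate}. The bound on the second shows that $Z(\alpha)$ is bounded, and then so is $y(\alpha)$, as $\A^*$ is injective. Finally, for $\alpha\le1$ the matrix $X(\alpha)+(1-\alpha)I$ lies in the bounded set $\F(1)$.
\end{proof}

It remains to exclude oscillation. The next lemma is the key step.

\begin{lemma}[level crossings]
\label{lem:cross}
Let $f(\alpha)$ be an entry of $X(\alpha)$ or of $y(\alpha)$, and let $c\in\R$. Then at most $N:=\binom{t(n)+1}{m}$ points $\beta>0$ satisfy $f(\beta)=c$ and $f'(\beta)\ne0$.
\end{lemma}

\begin{proof}
Let $\PP$ be the vector space of those functions of $\alpha>0$ that are polynomials of degree at most $m$ in $\alpha$ and the entries of $X(\alpha)$. The pairs $(\alpha,X(\alpha))$ lie in the affine space $\{(\alpha,X):\A(X)=b+\alpha\A(I)\}$, which has dimension $t(n)+1-m$. Hence $\dim\PP\le N$.

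Fix $\beta>0$ and put
\[
d(\alpha):=\det M(X(\alpha),X(\beta))\ne0,\qquad w(\alpha):=\adj\bigl(M(X(\alpha),X(\beta))\bigr)\A(I).
\]
Since $M$ is linear in its first argument, $d(\alpha)$ and $w(\alpha)$ are polynomials in the entries of $X(\alpha)$, of degrees at most $m$ and $m-1$ respectively. Now $G(u(\alpha))-G(u(\beta))=(\alpha-\beta)\A(I)$, so the second identity of \eqref{eq:diff}, multiplied by the adjugate, reads
\[
d(\alpha)\bigl(u(\alpha)-u(\beta)\bigr)=-(\alpha-\beta)\,w(\alpha).
\]
Substitute this into the first identity of \eqref{eq:diff}, and into $y(\alpha)-y(\beta)=(\alpha-\beta)u(\beta)+\alpha(u(\alpha)-u(\beta))$. The result is
\begin{align*}
d(\alpha)\bigl(X(\alpha)-X(\beta)\bigr)&=(\alpha-\beta)\,\bigl[X(\alpha)\A^*(w(\alpha))X(\beta)\bigr],\\
d(\alpha)\bigl(y(\alpha)-y(\beta)\bigr)&=(\alpha-\beta)\,\bigl[d(\alpha)u(\beta)-\alpha w(\alpha)\bigr].
\end{align*}
Every entry of the two bracketed expressions belongs to $\PP$. Thus there is $p_\beta\in\PP$ with
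\[
p_\beta(\alpha)=d(\alpha)\,\frac{f(\alpha)-f(\beta)}{\alpha-\beta}\quad\text{for }\alpha\ne\beta,
\qquad\text{and, by continuity,}\qquad p_\beta(\beta)=d(\beta)f'(\beta).
\]

Suppose that $\beta_1,\dots,\beta_k$ are distinct points at which $f=c$ and $f'\ne0$. Then $p_{\beta_j}(\beta_i)$ is zero for $i\ne j$ and nonzero for $i=j$. So $p_{\beta_1},\dots,p_{\beta_k}$ are linearly independent, and $k\le\dim\PP\le N$.
\end{proof}

We can now prove the main result of \cite{SWW}, and thereby solve Problem~\ref{prob:main}.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{assump:main}, the parametric path is well defined and real analytic on $(0,\infty)$, and it has finite length on $(0,1]$. The limit
\[
(\bar X,\bar y,\bar Z):=\lim_{\alpha\searrow0}\,(X(\alpha),y(\alpha),Z(\alpha))
\]
exists and satisfies
\[
\bar X\in\relint(\F),\qquad \bar Z=\A^*(\bar y)\succeq0,\qquad \bar Z\bar X=0.
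\]
Moreover, $Y\preceq n\bar X$ for every $Y\in\F$.
\end{theorem}

\begin{proof}
The path is well defined and analytic by Theorem~\ref{thm:opt}. Let $f$ be an entry of $X(\alpha)$ or $y(\alpha)$. By Lemma~\ref{lem:bound} there is $K$ with $|f|\le K$ on $(0,1]$. The open set $\{\alpha\in(0,1):f'(\alpha)\ne0\}$ is a disjoint union of at most countably many open intervals $J_k$, and $f$ is monotone on each of them. The intervals $f(J_k)$ lie in $[-K,K]$, and by Lemma~\ref{lem:cross} they cover no point more than $N$ times. Therefore
\[
\int_0^1|f'(\alpha)|\,d\alpha=\sum_k\operatorname{length}\bigl(f(J_k)\bigr)\le 2KN,
\]
and $f(\alpha)=f(1)-\int_\alpha^1f'$ converges as $\alpha\searrow0$. Since $Z(\alpha)=\A^*(y(\alpha))$, the whole path has finite length on $(0,1]$ and converges.

Passing to the limit in \eqref{eq:system} gives $\bar X\in\F$, $\bar Z=\A^*(\bar y)\succeq0$ and $\bar Z\bar X=0$. Passing to the limit in Lemma~\ref{lem:bound} gives $Y\preceq n\bar X$ for all $Y\in\F$. By \eqref{eq:relint}, $\bar X\in\relint(\F)$.
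\end{proof}

\subsection{The Dual Limit and the Analytic Center}
\label{sec:center}

The proof of the main result is complete. We add two known properties of the limit, since both follow quickly from \eqref{eq:trace} and its dual counterpart. Classical facial reduction takes its first exposing vector from the cone
\[
\DD:=\{\A^*(v): v\in\R^m,\ \A^*(v)\succeq0,\ b^Tv=0\},
\]
which is itself a spectrahedron. The dual limit has maximal rank in this cone; compare \cite{GS} and \cite[Section 4.1]{SWW2}.

\begin{prop}
\label{prop:dual}
For all $W\in\DD$ and $\alpha>0$,
\begin{equation}
\label{eq:dualtrace}
\langle Z(\alpha)^{-1},W\rangle=\trace(W).
\end{equation}
Consequently $W\preceq\trace(W)\bar Z$, and $\bar Z\in\relint(\DD)$.
\end{prop}

\begin{proof}
If $W=\A^*(v)$ and $b^Tv=0$, then $\langle X(\alpha),W\rangle=b(\alpha)^Tv=\alpha\trace(W)$. This is \eqref{eq:dualtrace}, since $X(\alpha)=\alpha Z(\alpha)^{-1}$. By \eqref{eq:dominate} we get $W\preceq\trace(W)Z(\alpha)$, and we let $\alpha\searrow0$. Finally, $\bar Z\in\DD$ because $b^T\bar y=\langle\bar X,\bar Z\rangle=0$, and \eqref{eq:relint} applies.
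\end{proof}

Let $r:=\rank(\bar X)$. The case $r=n$ is excluded in \cite{SWW}, and $r=0$ means $\F=\{0\}$, so suppose that $0<r<n$. Choose an orthogonal matrix $\begin{bmatrix}V&U\end{bmatrix}$ with $\range(V)=\range(\bar X)$. By Theorem~\ref{thm:main}, every $Y\in\F$ has its range in $\range(V)$. The \emph{analytic center} of $\F$ is the maximizer of $\log\det(V^TYV)$ over $Y\in\F$, which is unique by strict concavity. It can differ from $\bar X$ \cite[Example 3.13]{SWW}. The following sufficient condition for equality is \cite[Theorem 3.15]{SWW}. Our proof adapts the usual one for strictly complementary central paths, e.g., \cite[Chapter 3]{deKlerk}.

\begin{theorem}
\label{thm:center}
If the subspace $\{U^TAU:A\in\nul(\A)\}$ contains no nonzero positive semidefinite matrix, then $\bar X$ is the analytic center of $\F$.
\end{theorem}

\begin{proof}
Separating the subspace from the compact convex set of positive semidefinite matrices of trace one, we find $R\succ0$ orthogonal to it. Then $URU^T$ is orthogonal to $\nul(\A)$ and to $\bar X$, so it belongs to $\DD$. Proposition~\ref{prop:dual} and $\bar Z\bar X=0$ now give $\range(\bar Z)=\range(U)$.

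For $H\succ0$, the Schur complement formula gives $U^TH^{-1}U\succeq(U^THU)^{-1}$, and likewise for $V$. So \eqref{eq:dualtrace} with $W=\bar Z$ yields
\[
\trace(\bar Z)\ge\bigl\langle (U^TZ(\alpha)U)^{-1},\,U^T\bar ZU\bigr\rangle\longrightarrow n-r\qquad(\alpha\searrow0).
\]
In the same way \eqref{eq:trace} yields, for every $Y\in\F$,
\[
\bigl\langle(V^T\bar XV)^{-1},\,V^TYV\bigr\rangle\le n-\trace(\bar Z)\le r.
\]
Thus the $r$ nonnegative eigenvalues of $(V^T\bar XV)^{-1}V^TYV$ have mean at most one. Their product is then at most one, that is, $\det(V^TYV)\le\det(V^T\bar XV)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem of Sremac, Woerdeman and Wolkowicz follows from two identities. The difference formula \eqref{eq:diff} makes the parametric path unique and smooth, and prevents it from oscillating. The trace identity \eqref{eq:trace} bounds the dual variables and places the primal limit in the relative interior. No curve selection, quantifier elimination or B\'ezout theorem is needed.

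The argument bounds the length of the path but gives no rate of convergence, and we make no claim that the constant $N$ is sharp. For the central path, rates and degree bounds have been obtained by semialgebraic methods \cite{BM}. It would be interesting to know whether a rate can also be read off from the difference formula.

\end{document}
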